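# Half the Dimension Suffices: The Optimal Error–Computation Tradeoff of Local Attention with Constant Replication

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based point transformers such as HEPT copy each query and key into a few buckets and evaluate attention inside every bucket. We determine the best possible error when the dimension $d$ and the numbers of copies, $a$ per query and $b$ per key, are fixed. Let $\nu=ab$, and let $\lambda$ be the number of kernel evaluations per neighbor pair. For fixed-radius neighborhoods and large $\lambda$, the optimal worst-case fraction of missed pairs is $\Theta(\lambda^{-\nu/(d+2-2\nu)})$ if $\nu<d/2+1$, and $\exp(-\Theta(\lambda))$ if $\nu=d/2+1$. If $\nu>d/2+1$, it is zero at constant $\lambda$. The lower bounds allow arbitrary data-dependent buckets. The upper bounds use data-oblivious hashing with unequal bucket sizes and hold on every cloud.

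The same transition governs exact attention over mutual $k$-nearest neighbors. In the plane, two hash tables shared by queries and keys suffice on every cloud at cost $\Theta(nk\log(2n/k))$, which is optimal in the worst case once $k$ exceeds a constant.

## 1. Introduction

Point clouds in particle physics are large, and most interactions in them are local. Miao et al. (2024) exploit this in HEPT, which hashes points into a few tables and computes attention only within blocks. Their analysis compares approximation error with the number of floating point operations. Its strongest result, their Theorem 3.5, gives exponentially decaying error at near-linear cost for OR & AND locality-sensitive hashing (LSH).

That decay comes from adding independent tables. Each table costs another copy of all queries, keys and values, so implementations use very few. HEPT uses three. With a fixed number of independent tables the error decays only polynomially (Proposition 3.4). This leaves open how much accuracy a fixed number of copies can buy.

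We answer this question up to constant factors in every fixed dimension. Topology forces some buckets to be large whenever $ab\le d$. Large buckets can be rare, however, and the cost of attention is a *sum* of products of bucket sizes. We show that an exact scheme needs buckets at every scale, find the least cost of each scale, and attain these costs simultaneously. Their sum converges precisely when $ab>d/2+1$.

HEPT's coordinates are planar, and the plane is the critical dimension for two tables shared by queries and keys. There, one table gives error $\Theta(\lambda^{-1/2})$ and two independent tables give $\Omega(\lambda^{-1})$. Two coordinated tables give $\exp(-\Theta(\lambda))$. So the exponential rate of Miao et al. is attainable with two such tables, and no two such tables can beat it.

## 2. Preliminaries

**Local Attention.** A cloud $X$ consists of $n$ points in the unit ball of $\mathbb R^d$. Given $0<s\le2$, an ordered pair $(x,y)$ is *near* if $\|x-y\|\le s$. We include $x=y$ and write $N$ for the number of near pairs. The local inductive bias assumption of Miao et al. gives $N=\tilde O(n)$. Our bounds are stated in terms of $N$ and do not need it.

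**Bucketing Schemes.** An *$(a,b)$-scheme* is a family of buckets $(Q_\beta,K_\beta)$ with $Q_\beta,K_\beta\subseteq X$. Each point lies in at most $a$ query sets $Q_\beta$ and at most $b$ key sets $K_\beta$. The *cost* is
$$F=\sum_\beta |Q_\beta||K_\beta|.$$
A near pair is *missed* if it lies in no $Q_\beta\times K_\beta$. The *error* $\delta$ is the fraction of near pairs missed, and a scheme is *exact* if $\delta=0$. For random schemes, $F$ and $\delta$ denote expectations.

For a kernel with values in $[0,1]$ and support radius $s$, the mean squared error $\epsilon$ of the attention weights is at most $\delta N/n^2$. Conversely, $\epsilon\ge\delta N/(4n^2)$ when $\delta$ and $N$ refer to a radius within which the kernel is at least $1/2$.

**Hash Tables.** A table gives each point a query code and a key code, and its buckets collect equal codes. It is *tied* if the two codes agree. Any $m$ tables, including HEPT's sorted blocks, form an $(m,m)$-scheme.

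**Balanced Clouds.** Divide $[0,d^{-1/2}]^d$ into $T^d$ equal cells. A cloud in this cube is *balanced* if every cell holds between $k_0$ and $2k_0$ points, for some $k_0\ge1$, and $s$ is between $s_0$ and $2s_0$ cell widths. Here $s_0$ is a large constant depending on $d,a,b$. Then $N=\Theta(k_0^2T^d)$ and $T=\Theta(1/s)$. By the Chernoff bound, uniform random clouds with at least $C\log n$ expected neighbors per point are balanced with high probability, provided $s$ is below a small constant.

**Notation.** Constants $c,C>0$ depend only on $d,a,b$. We put $\nu=ab$ and $q=\min\{\nu-1,d\}$. For $L\ge1$, let
$$\Phi(L)=\sum_{0\le j\le\log_2L}2^{j(d-2q)}=\begin{cases}\Theta(L^{d-2q})&2q<d,\\ \Theta(\log 2L)&2q=d,\\ \Theta(1)&2q>d.\end{cases}$$

## 3. Error-Computation Analysis for Constant Replication

This section states the results. The construction is in Sec. 4 and the proofs are in Appendix A. In summary, the worst-case cost of error $\delta\le1/2$ is as follows.

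1. If $\nu<d/2+1$, it is $\Theta(N\delta^{-(d+2-2\nu)/\nu})$.
2. If $\nu=d/2+1$, it is $\Theta(N\log(1/\delta))$.
3. If $\nu>d/2+1$, it is $\Theta(N)$, even for $\delta=0$.

### 3.1 Fixed-Radius Neighborhoods

**Theorem 3.1 (Lower Bound).** *On a balanced cloud, every $(a,b)$-scheme with error $\delta\le1/2$ has*
$$F\ge cN\,\Phi(\min\{\delta^{-1/\nu},T\}).$$
*The scheme may be random and may depend on the whole cloud.*

**Theorem 3.2 (Matching Construction).** *For every $s\in(0,2]$ and $\delta\in[0,1/2]$, there is a random data-oblivious $(a,b)$-scheme that misses each near pair with probability at most $\delta$. On every cloud,*
$$F\le CN\,\Phi(\min\{\delta^{-1/\nu},4/s\}).$$
*If $2q=d$, then also $F\le CN\log 2n$. The buckets of a point can be computed with $O(\log(4/s))$ expected arithmetic operations.*

For example, two copies per query and per key give exact attention at linear cost for $d\le5$. Three copies do so for $d\le15$. Both ranges are best possible.

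### 3.2 Adaptive Neighborhoods

A single radius suits nonuniform clouds poorly. For distinct points and $2\le k\le n$, let $r(x)$ be the distance from $x$ to its $k$-th nearest point, counting $x$ itself. Call $x,y$ *mutual neighbors* if $\|x-y\|\le\min\{r(x),r(y)\}$.

**Theorem 3.3 (Exact Mutual $k$-NN Attention).** *Every cloud of distinct points has an $(a,b)$-scheme that misses no mutual neighbors and has*
$$F\le Cnk\,\Phi\big((n/k)^{1/d}\big).$$
*For all $n\ge k\ge C$, some cloud requires this cost up to a constant factor.*

The three regimes have costs $n^{2-2q/d}k^{2q/d}$, $nk\log(2n/k)$ and $nk$. The upper bound assumes nothing about density or spread.

### 3.3 Hash Tables and Grid Colorings

**Proposition 3.4 (Hash Tables).**

1. *With $m$ tied tables, the upper bounds above hold with $\nu=m$. For $m\le2$, so do the lower bounds.*
2. *With $m$ general tables, the upper bounds hold with $\nu=m(m+1)/2$ and the lower bounds with $\nu=m^2$.*
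3. *On a balanced cloud, $m$ independent, identically distributed tables with $N\le F\le cNT^d$ have $\delta\ge c(N/F)^{m/d}$.*

The method also gives a mean-square version of the cube-coloring theorem of Karasev (2013) and Matdinov (2013).

**Corollary 3.5 (Mean-Square Clustering).** *Let $0\le q\le d$, and join points of $\{1,\dots,T\}^d$ at $\ell_\infty$ distance one. Over all $(q+1)$-colorings, the minimum sum of squared sizes of monochromatic components is $\Theta(T^d\Phi(T))$.*

Thus $\lfloor d/2\rfloor+2$ colors are necessary and sufficient for a random vertex to lie in a component of bounded expected size. Bounding the size of every component takes $d+1$ colors.

## 4. Multiscale Bucketing

We build a slowly varying map $g:X\to\mathbb R^q$ and use thickened pieces of its fibers as buckets. A bucket of width $\ell$, measured in neighborhood radii, is thin in $q$ directions and so spans about $\ell^{d-q}$ neighborhoods. A point joins such a bucket with probability about $\ell^{-q}$. Scale $\ell$ therefore costs $\ell^{d-2q}$, which explains $\Phi$.

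Assume $q\ge1$. To treat both settings together, put $r\equiv s$ for a fixed radius, and read "near" as "mutual neighbors" otherwise. Near points then satisfy $\|x-y\|\le\min\{r(x),r(y)\}$ and $r(x)\le2r(y)$.

### 4.1 Heights

Let $\kappa=d+3$ and $\gamma=1/\kappa$. Draw independent uniform shifts $\xi_1,\dots,\xi_d\in[0,4)$. For integers $j\le2$, let $\Lambda_i^j=\xi_i+2^j\mathbb Z$ be the *walls of scale $j$*. For $j>2$, let $\Lambda_i^j=\emptyset$. Define
$$H_i(x)=\max_{j\le2}\left\{j-\kappa\log_2\left(1+\frac{\operatorname{dist}(x_i,\Lambda_i^j)}{r(x)}\right)\right\}.$$
Let $g(x)=(g_1(x),\dots,g_q(x))$ list the $q$ largest heights in decreasing order. For an integer $\tau$ and $\sigma>0$, define the thickened walls
$$Z_i(\tau,\sigma)=\bigcup_{\tau\le j\le2}\{z\in\mathbb R:\operatorname{dist}(z,\Lambda_i^j)\le\sigma2^{\gamma(j-\tau)}\}.$$

Three facts follow from the definition.

- **(H1)** For near $x,y$, the arguments of the logarithm differ by a factor of at most $2$. Hence $|H_i(x)-H_i(y)|\le\kappa$ and $\|g(x)-g(y)\|_\infty\le\kappa$.
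- **(H2)** If $\operatorname{dist}(x_i,\Lambda_i^j)\le r(x)$, then $H_i(x)\ge j-\kappa$. In particular, $H_i(x)>\log_2r(x)-\kappa-1$.
- **(H3)** If $H_i(x)\ge\tau$, then $[x_i-r(x),x_i+r(x)]\subseteq Z_i(\tau,r(x))$.

### 4.2 Bucket Labels

Fix an integer $P>q$ and put $R=6\kappa P$. For $p=0,\dots,P-1$, *grid $p$* partitions $\mathbb R^q$ into half-open cubes of side $R$, shifted by $6\kappa p$ in every coordinate.

Suppose $g(x)$ lies in the cell $\Gamma=\prod_{h=1}^q[t_h,t_h+R)$ of grid $p$. Call $t=t_q$ the *level*, and put $\rho=2^{t+R+\kappa+1}$. By (H2), $r(x)<\rho$.

Let $G\ge2\kappa$ be a large constant, fixed in Appendix A.2. Let $\theta$ be the least integer such that $2^\theta\ge2^G\rho$ and $[\theta-2\kappa,\theta+2\kappa]$ avoids every $[t_h,t_h+R)$. Then $\theta\le t+D$ for a constant $D$. No height of $x$ lies within $2\kappa$ of $\theta$, since each lies in one of these intervals or below $t+R$.

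The label of $x$ in grid $p$ records $p$, $\Gamma$, and the following for each coordinate $i$:

- if $H_i(x)<\theta$, the word "low" and the component of $\mathbb R\setminus\Lambda_i^\theta$ containing $x_i$;
- if $H_i(x)>\theta$, the word "high" and the component of $Z_i(\theta,\rho)$ containing $x_i$.

Let $A_p(x)$ be the set of points with the same label. *Near points whose images lie in the same cell of grid $p$ have the same label.* Indeed, (H1) makes their words agree. Their intervals agree by (H2) for low coordinates and by (H3) for high ones.

### 4.3 Query-Key Assignment

The *depth* of $x$ in grid $p$ is the $\ell_\infty$ distance from $g(x)$ to the boundary of its cell. Each coordinate of $g(x)$ is at distance less than $3\kappa$ from the boundaries of at most one grid. So all but at most $q$ grids have depth at least $3\kappa$.

Take $P=ab$ and arrange the grids in $b$ rows of length $a$.

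- A query $x$ picks a row containing its deepest grid and joins $A_p(x)$ for all $a$ grids in that row.
- A key $y$ picks its deepest grid $p$ in each of the $b$ rows and joins $A_p(y)$.

Let $x,y$ be near. In the row of $x$, the grid chosen by $y$ has depth at least $2\kappa$ at $y$. Hence $g(x)$ and $g(y)$ share its cell, and the pair is covered. The scheme is therefore exact, and it evaluates no pair twice. Its cost is at most $F^+=\sum_A|A|^2$, summed over the label classes of all grids.

## 5. Related Work

**Hashing without Misses.** Shifted grids cover all near pairs with $d+1$ tables (Chan, 1998), and Sec. 4.3 applies that device in $\mathbb R^q$. Vander Woude et al. (2023) study the corresponding Lebesgue-type obstruction for partitions whose cells all have bounded measure. Pagh (2016) and Wei (2019) remove false negatives in high dimension using a growing number of buckets per point. Our row assignment adapts grid quorums (Cheung et al., 1992), and the triangular variant in Appendix A.5 adapts crumbling walls (Peleg and Wool, 1997).

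**Clustered Colorings and Waists.** Extending Matoušek and Přívětivý (2008), Karasev (2013) and Matdinov (2013) proved that every $(q+1)$-coloring of the grid, $q<d$, has a component of size $\Omega(T^{d-q})$. Lemma A.1 follows Karasev's proof, which builds on the filling method of Gromov (2010), and adds a deleted set. Linial et al. (2008) bound the largest component using separators.

These results concern the largest piece. Alpert and Guth (2015) showed that a continuous map can place most of the volume in small fibers. Their work and nested dissection (George, 1973) are the closest precursors of our hierarchy. To our knowledge, the mean-square bound and its transition at $d/2$ are new.

## 6. Conclusion

With constant replication in fixed dimension, the tradeoff for local attention changes from polynomial to exponential to exact at $ab=d/2+1$. The constants depend on $d$ and have not been optimized, and we report no experiments. Theorem 3.3 covers mutual neighbors only and does not charge for computing $r$. For general hash tables, Proposition 3.4 locates the critical dimension only within a factor of two.

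## A. Theoretical Results

### A.1 Proof of Theorem 3.1

Call a vertex labeling of a cubical grid *$\nu$-thin* if every elementary cube carries at most $\nu$ labels other than a special label $*$. Let $V_v$ be the number of vertices labeled $v$.

**Lemma A.1.** *Let $1\le\nu\le d$. Every $\nu$-thin labeling of $\{1,\dots,\ell\}^d$ satisfies*
$$\ell^d\le C\Big(\ell^{\nu-1}\max_{v\ne*}V_v+\ell^\nu V_*\Big).$$

*Proof.* We use cubical cochains over $\mathbb F_2$, with coboundary $\partial^*$ and support size $\|\cdot\|$.

**1. Filling.** We claim that every cocycle $\psi$ of positive degree equals $\partial^*\chi$ for some $\chi$ with $\|\chi\|\le d\ell\|\psi\|$.

On a path with $\ell$ vertices, choose a uniform base vertex. Let $\pi$ replace a $0$-cochain by its constant value at the base, and send $1$-cochains to zero. Let $h$ send a $1$-cochain to its partial sums from the base, and $0$-cochains to zero. Then $\pi$ is a cochain map and $\partial^*h+h\partial^*=I+\pi$. For a single vertex or edge $e$, we have $\mathbb E\|\pi e\|\le1$ and $\|he\|\le\ell$.

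On the product of $d$ paths with independent bases, put $\mathcal H=\sum_i\pi^{\otimes(i-1)}\otimes h\otimes I^{\otimes(d-i)}$. Telescoping gives $\partial^*\mathcal H+\mathcal H\partial^*=I+\pi^{\otimes d}$. Hence $\partial^*\mathcal H\psi=\psi$ and $\mathbb E\|\mathcal H\psi\|\le d\ell\|\psi\|$, which proves the claim.

**2. Label Cochains.** The standard triangulation splits each $j$-face into $j!$ simplices, one for each monotone path. For a set $S$ of $j+1$ labels, possibly including $*$, let $\varphi_S$ assign to a $j$-face the parity of the number of its simplices labeled exactly by $S$. Subdivision and labeling are chain maps, so
$$\partial^*\varphi_S=\sum_{v\notin S}\varphi_{S\cup v}.$$
We have $\varphi_S=0$ if $|S|>\nu+1$, or if $|S|=\nu+1$ and $*\notin S$. Each vertex lies in boundedly many simplices, so $\sum_{S\ni v}\|\varphi_S\|\le CV_v$.

**3. Descent.** Put $\chi_S=0$ for $|S|>\nu+1$. For $|S|=\nu+1,\dots,1$, define
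$$\psi_S=\varphi_S+\sum_{v\notin S}\chi_{S\cup v},$$
and for $|S|\ge2$ let $\chi_S$ be a filling of $\psi_S$ from Step 1. Each $\psi_S$ is a cocycle, because its coboundary contains every $\chi_{S\cup v\cup v'}$ twice.

The $0$-cocycles $\psi_{\{v\}}$ are constant functions and sum to $1$. So one of them has norm $\ell^d$.

For that $v$, put $M_j=\sum_{S\ni v,\,|S|=j+1}\|\psi_S\|$. Then $M_\nu\le CV_*$, and $M_j\le CV_v+C\ell M_{j+1}$ for $j<\nu$. Thus
$$\ell^d=M_0\le C(\ell^{\nu-1}V_v+\ell^\nu V_*).$$
This gives the lemma whether or not $v=*$. ∎

**Lemma A.2.** *Let $1\le\nu\le d$. Suppose a $\nu$-thin labeling of $\{1,\dots,T\}^d$ has $V_*\le\delta T^d$. If $L=\min\{\delta^{-1/\nu},T\}$ exceeds a constant, then*
$$\sum_{v\ne*}V_v^2\ge cT^d\Phi(L).$$

*Proof.* Let $\ell\le cL$ be a power of two. Take at least $(T/2\ell)^d$ disjoint subgrids of side $\ell$. At least half of them contain at most $2^{d+1}\delta\ell^d$ vertices labeled $*$. Since $\delta\ell^\nu$ is small, Lemma A.1 shows that each of these subgrids contains some other label at least $c_1\ell^{d-q}$ times. Hence
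$$\sum_{v\ne*:\ V_v\ge c_1\ell^{d-q}}V_v\ge cT^d\ell^{-q}.$$
Multiply by $c_1\ell^{d-q}$ and sum over $\ell$. Since $d-q\ge1$, the thresholds not exceeding $V_v$ sum to at most $2V_v$. Finally, $\Phi(cL)\ge c'\Phi(L)$. ∎

*Proof of Theorem 3.1.* Always $F\ge(1-\delta)N$. This settles the cases where $\nu>d$ or $\min\{\delta^{-1/\nu},T\}$ is bounded. By Markov's inequality we may also assume that the scheme is deterministic, after doubling $\delta$.

Keep exactly $k_0$ points in each cell. Put
$$w=10ad(\nu+1),\qquad \eta=\frac1{4(b+1)(\nu+1)},$$
and take $s_0\ge w\sqrt d$. A *window* is a cube of $w^d$ cells. Its position $z$ ranges over a grid of side $T-w+1$, and all pairs inside it are near.

Label $z$ by $*$ if more than an $\eta$ fraction of the pairs in its window are missed. Each pair lies in at most $w^d$ windows, so $V_*\le C\delta T^d$.

Let $f_\beta(z)$ and $f'_\beta(z)$ be the fractions of the window lying in $Q_\beta$ and $K_\beta$. Then $\sum_\beta f_\beta\le a$ and $\sum_\beta f'_\beta\le b$. At a position not labeled $*$, we have $\sum_\beta f_\beta f'_\beta\ge1-\eta$. Terms with $f_\beta<\eta$ contribute at most $\eta b$. So some bucket has
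$$f_\beta(z)\ge\eta,\qquad f'_\beta(z)\ge\frac{1-\eta(b+1)}a .$$
Label $z$ by such a bucket.

Within an elementary cube of positions, $f'_\beta$ varies by at most $d/w$. At any fixed corner, every bucket labeling a vertex of the cube therefore has
$$f'_\beta\ge\frac{1-\eta(b+1)}a-\frac dw>\frac b{\nu+1}.$$
There are at most $\nu$ such buckets, so the labeling is $\nu$-thin.

Finally, $\sum_zf_\beta(z)\le|Q_\beta|/k_0$, and likewise for keys. Hence $|Q_\beta|,|K_\beta|\ge ck_0V_\beta$ and $F\ge ck_0^2\sum_\beta V_\beta^2$. Lemma A.2 completes the proof. ∎

### A.2 Size of the Buckets

We use one counting estimate throughout. Take the intervals of $Z_i(\tau,\sigma)$ of scales $\tau,\dots,\tau+e$ that meet a given interval of length $w$. Their total length is at most
$$C_0\sigma\big((w+\sigma)2^{-\tau}+2^{\gamma e}\big).\tag{1}$$
Indeed, scale $\tau+f$ contributes at most $(w+2\sigma2^{\gamma f})2^{-\tau-f}+1$ intervals of length $2\sigma2^{\gamma f}$, and we sum geometric series. The constant $C_0$ depends only on $d$. Choose $G$ so that $2^G>4C_0$.

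Fix $x$. Call an integer $t\le2$ *admissible* if $r(x)<2^{t+R+\kappa+1}$. The level of $A_p(x)$ is always admissible. For admissible $t$, let $e_i$ be the largest integer $e\in[0,2-t]$ with
$$\operatorname{dist}(x_i,\Lambda_i^{t+e})\le4\cdot2^{t+D+\gamma e}.$$
The value $e=0$ always qualifies. Define
$$\omega_i=2^{t+D+\gamma e_i},\qquad I_i=[x_i-\omega_i,x_i+\omega_i],\qquad \Xi_t=\mathbf 1\{g_q(x)\ge t\}\prod_i2^{\gamma e_i}.$$
For $\sigma\le2^{t+D}$, maximality of $e_i$ shows that intervals of $Z_i(t,\sigma)$ of scale above $t+e_i$ miss $I_i$. By (1), the intervals that meet $I_i$ have total length at most
$$C\sigma2^{\gamma e_i}.\tag{2}$$

**Lemma A.3.** *Suppose $A_p(x)$ has level $t$. Every $y\in A_p(x)$ has $r(y)<\rho$ and lies in $\prod_iI_i$. Moreover, $y_i\in Z_i(t,r(y))$ for at least $q$ coordinates.*

*Consequently, for $\sigma\le2\rho$, the points of $A_p(x)$ with $r(y)\in(\sigma/2,\sigma]$ occupy at most*
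$$C\,\Xi_t\,(2^t/\sigma)^{d-q}$$
*cells of a grid of side $\sigma/(4\sqrt d)$. Inside any axis-parallel cube of side $\ell\sigma$, with $\ell\ge1$, they occupy at most $C\,\Xi_t\,\ell^{d-q}$ cells.*

*Proof.* The bound $r(y)<\rho$ was shown in Sec. 4.2. For a low coordinate, $|x_i-y_i|\le2^\theta\le\omega_i$. If $\theta>2$, this holds because the cloud has diameter at most $2$.

For a high coordinate, only scales up to $t+e_i$ of $Z_i(\theta,\rho)$ meet $I_i$. By (1) and $\rho\le2^{\theta-G}$, they cover length at most
$$C_0\rho\big((2\omega_i+\rho)2^{-\theta}+2^{\gamma e_i}\big)\le4C_02^{-G}\omega_i<\omega_i.$$
So the component containing $x_i$ cannot leave $I_i$.

Since $g_q(y)\ge t$, (H3) gives the claim about $q$ coordinates. In each of them, (2) leaves $C2^{\gamma e_i}$ choices of cell, because each thickened wall has length at least $2\sigma$. Each other coordinate has at most $C2^{\gamma e_i}2^t/\sigma$ choices, or $C\ell$ choices inside the given cube. Sum over the $\binom dq$ sets of coordinates. ∎

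**Lemma A.4.** *For admissible $t$ and $1\le u\le d+1$,*
$$\mathbb E\,\Xi_t^{\,u}\le C\,(r(x)/2^t)^q.$$

*Proof.* The offset $x_i-\xi_i$ is uniform modulo $2^{t+e}$. Hence $\Pr(e_i=e)\le C2^{-(1-\gamma)e}$.

Suppose also that $H_i(x)\ge t$. Then $x_i$ lies in an interval of $Z_i(t,r(x))$ of scale at most $t+e$, and within $4\cdot2^{t+D+\gamma e}$ of $\Lambda_i^{t+e}$. By (1), these conditions leave length at most $Cr(x)2^{\gamma e}$ in each period. Therefore
$$\Pr(e_i=e,\ H_i(x)\ge t)\le C\,\frac{r(x)}{2^t}\,2^{-(1-\gamma)e}.$$
Since $(u+1)\gamma<1$, both bounds remain summable after multiplication by $2^{u\gamma e}$. The coordinates are independent, and $\Xi_t>0$ requires $H_i(x)\ge t$ in at least $q$ of them. ∎

### A.3 Proof of Theorem 3.2

Use cells of side $s/(4\sqrt d)$, and let $n_x$ be the number of points in the cell of $x$. Then $\sum_xn_x\le N$. Let $\mu_p(x)$ be the number of cells occupied by $A_p(x)$. Cauchy–Schwarz over the cells of each class gives
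$$F^+\le\sum_p\sum_x\mu_p(x)\,n_x .$$
It therefore suffices to bound $\mathbb E\,\mu_p(x)$.

If $q=0$, use one randomly shifted grid of side $\ell s$ with $\ell=\sqrt d/\delta$, or one bucket if $\delta=0$. The miss probability is at most $\delta$, and a bucket occupies at most $C\min\{\ell,4/s\}^d$ cells. Now let $q\ge1$.

**1. Exact Scheme.** Summing Lemmas A.3 and A.4 over admissible levels gives
$$\mathbb E\,\mu_p(x)\le C\sum_t(s/2^t)^q\min\{(2^t/s)^{d-q},\,n\}.$$
This is at most $C\Phi(4/s)$, and at most $C\log2n$ if $2q=d$. It proves the cost bounds when $\delta=0$ or $2q>d$.

**2. Truncation.** In the remaining cases $\nu=q+1$. Put $\ell=C\delta^{-1/\nu}$ and draw an independent, randomly shifted grid of side $\ell s$ in $\mathbb R^d$. Split every class whose level satisfies $2^t>\ell s$ along this grid.

A near pair is now missed only if its bucket was split and the new grid separates it. The first event has probability at most $C\ell^{-q}$ by Lemma A.4. The second is independent of it and has probability at most $\sqrt d/\ell$. So the miss probability is at most $\delta$.

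Splitting preserves the bounds of Step 1. The last statement of Lemma A.3 also gives
$$\mathbb E\,\mu_p(x)\le C\sum_t(s/2^t)^q\min\{2^t/s,\ell\}^{d-q}\le C\Phi(\ell).$$

**3. Computing Labels.** By (H2), computing a height requires scanning $O(\log(4/s))$ scales. The endpoints of a high component are found by repeatedly jumping to the end of a thickened wall containing the current position. Each jump scans $O(\log(4/s))$ scales. By (1), at most $C\Xi_t$ intervals of $Z_i(\theta,\rho)$ meet $I_i$, which bounds the number of jumps. Finally, $\sum_t\mathbb E\,\Xi_t\le C$. ∎

### A.4 Proof of Theorem 3.3

The open ball $B(x,r(x))$ contains fewer than $k$ points. For $q=0$, use one bucket. Otherwise it suffices to bound $\mathbb EF^+$ for the exact scheme.

**1. The Case $2q\ge d$.** Charge each pair in a class to a point with the smaller radius:
$$F^+\le2\sum_p\sum_x\#\{y\in A_p(x):r(y)\ge r(x)\}.$$
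A cell of side $\sigma/(4\sqrt d)$ contains fewer than $k$ points with $r(y)>\sigma/2$. Sum Lemma A.3 over powers of two $\sigma\in[r(x),2\rho]$, and write $L_t=2^t/r(x)$. For $q<d$, Lemma A.4 bounds the expected charge to $x$ by
$$C\sum_tL_t^{-q}\min\{kL_t^{d-q},\,n\}.$$
This is $O(k)$ if $2q>d$, and $O(k\log(2n/k))$ if $2q=d$. For $q=d$, the factor $L_t^{d-q}$ is replaced by $O(\log(2+L_t))$, and the sum is still $O(k)$.

**2. The Case $0<2q<d$.** Here $q\le d-2$. Apply an independent uniform rotation $O$ before hashing. Fix $x\ne y$ and put $\Delta=\|x-y\|$.

Condition on the offsets $(Ox)_i-\xi_i$ modulo $4$. They are independent of $O$. They determine the level $t$ of $A_p(x)$ and the positions of all walls relative to $Ox$.

If $y\in A_p(x)$, Lemma A.3 gives $\Delta\le C2^t\Xi_t$. Together with (2), it also confines $q$ coordinates of $O(y-x)$ to sets of lengths at most $Cr(y)2^{\gamma e_i}$. Since $q\le d-2$, any $q$ coordinates of $O(y-x)$ have joint density at most $C\Delta^{-q}$. Hence
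$$\Pr(y\in A_p(x))\le C\Big(\frac{r(y)}\Delta\Big)^q\sum_t\mathbb E\big[\Xi_t\mathbf 1\{\Xi_t\ge c\Delta2^{-t}\}\big].$$
Apply Lemma A.4 with $u=1$ when $2^t\ge\Delta$. Otherwise apply it with $u=q+2$, which gains a factor $C(2^t/\Delta)^{q+1}$. Both sums are geometric, so
$$\Pr(y\in A_p(x))\le C\,\frac{r(x)^qr(y)^q}{\|x-y\|^{2q}}.\tag{3}$$

At most $2nk$ ordered pairs have $\|x-y\|<\max\{r(x),r(y)\}$. For the others, define
$$f=\sum_xr(x)^{q-d}\,\mathbf 1_{B(x,r(x)/4)},\qquad\alpha=\frac d{d-q}.$$
For such a pair, points of the two balls are at distance at most $\frac32\|x-y\|$. So the sum of (3) over these pairs is at most
$$C\iint\frac{f(z)f(z')}{\|z-z'\|^{2q}}\,dz\,dz'\le C\|f\|_\alpha^2 .$$
The last step is the Hardy–Littlewood–Sobolev inequality (Lieb and Loss, 2001, Theorem 4.3). It applies because $0<2q<d$, $\alpha>1$ and $2/\alpha+2q/d=2$.

If several of these balls share a point, all their centers lie in $B(x,r(x))$, where $x$ is the center of the largest. So they overlap at most $k$ times, and $\|f\|_\alpha^\alpha\le Ck^{\alpha-1}n$. Therefore
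$$\mathbb EF^+\le Ck^{2q/d}n^{2-2q/d}.$$

**3. Lower Bound.** Put $k_0=\lfloor k/(3(2s_0+2)^d)\rfloor$ and $T=\lfloor(n/k_0)^{1/d}\rfloor$. Then $k_0T^d\le n\le2k_0T^d$, so there is a balanced cloud of $n$ distinct points with $s$ equal to $s_0$ cell widths. Every ball of radius $s$ holds fewer than $k$ points. All near pairs are thus mutual neighbors, and Theorem 3.1 with $\delta=0$ gives the bound. ∎

### A.5 Proofs of Proposition 3.4 and Corollary 3.5

The upper bounds above control $F^+$ for any constant $P>q$. Only the assignment of points to classes needs to change.

**1. Tied Tables.** Take $P=m$ and use the classes of each grid as one table. A near pair shares the class in which its first point is deepest. The lower bound for $m=1$ is Theorem 3.1.

For $m=2$, we claim that a window missing at most $1/25$ of its pairs has a class containing at least $0.7$ of its points. Otherwise, the classes of each table can be grouped into two sides, each of mass at least $0.3$. Let $p_{00},p_{01},p_{10},p_{11}$ be the joint masses, with $p_{00}\ge1/4$ the largest. Either $p_{11}\ge0.1$, or $p_{01},p_{10}\ge0.2$. In both cases the missed fraction is at least
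$$2(p_{00}p_{11}+p_{01}p_{10})\ge1/20,$$
a contradiction.

Label each such window by this class and the others by $*$. Since $w\ge10d$, the class keeps mass above $1/2$ throughout an elementary cube of positions. Each table has at most one such class, so the labeling is $2$-thin. The rest of Appendix A.1 is unchanged.

**2. General Tables.** The lower bound is Theorem 3.1 with $a=b=m$. For the upper bound, arrange $P=m^2$ grids in a square whose columns are the tables, and let $q<m(m+1)/2$.

A query picks the first row $i$ with at least $i$ grids of depth at least $3\kappa$, and joins all classes in that row. Such a row exists, since otherwise at least $m+(m-1)+\dots+1>q$ grids would have smaller depth.

A key scans the rows in order. If row $i$ has at least $i$ grids of depth at least $2\kappa$, the key joins one of them in a column it has not yet used. This is possible because at most $i-1$ columns are taken. In unused tables it receives a code that matches no query. By (H1), every near key joins a class in the query's row, and the query belongs to that class.

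**3. Independent Tables.** Theorem 3.1 with $\nu=1$ shows that one table has error $\delta_1\ge c(N/F)^{1/d}$ in the stated range. A pair missed by one table with probability $u$ is missed by all tables with probability $u^m$. Jensen's inequality gives $\delta\ge\delta_1^m$. ∎

**4. Colorings.** The case $q=0$ is trivial, as is the lower bound for $q=d$. Otherwise, labeling vertices by their monochromatic components gives a $(q+1)$-thin labeling with $V_*=0$. Lemma A.2 gives the lower bound.

For the upper bound, scale the grid into the unit ball so that adjacent points are near at $s=1/T$ and $N=O(T^d)$. Take $P=q+1$ and color each point by its deepest grid. Adjacent points of color $p$ share $A_p$, so each component lies in one class. The sum of squared component sizes is thus at most $F^+$, whose expectation is $O(T^d\Phi(T))$ by Appendix A.3. ∎
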